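\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\theoremstyle{definition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secprob}[secthm]{Problem}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\esssup}{\operatorname*{ess\,sup}}

\title{A Short Proof of the Privacy Guarantee for\\ Multi-robot Rendezvous under Randomized Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Kawano and Cao bounded the pointwise maximal leakage of a rendezvous protocol in which planar robots, with independent isotropic Gaussian initial positions, broadcast at independent Bernoulli times and add geometrically decaying Gaussian noise. This paper gives a short, self-contained proof of their theorem. Given the schedule, the probability that the leakage exceeds a threshold is at most an affine function of the transmission indicators, so the theorem follows from linearity of expectation. The resulting bound is at least as strong as theirs, and it is optimal under their hypotheses. Their almost sure rendezvous theorem for connected undirected networks is also reproved, by a single telescoping inequality.

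\medskip
\noindent\emph{Keywords:} Pointwise maximal leakage, Robot rendezvous, Random scheduling, Gaussian mechanism
\end{abstract}

\section{Introduction}
Robots that wish to meet must tell each other where they are, and an eavesdropper can use these messages to learn where they started. Adding noise is one defence, and transmitting less often is another. \citet{lkc} combined the two. Their main theorem bounds the probability that the pointwise maximal leakage (PML) of a robot's initial position exceeds a given level, and the bound is an infinite mixture of $\chi^2$ tail probabilities. This paper shows that it is easier to compute that probability directly than to estimate it in this way.

\subsection{Literature Review}
Consensus with geometrically decaying noise was analysed under differential privacy by \citet{huang} and \citet{nozari}. PML, which takes the adversary's prior into account, is due to \citet{pml,pmlgen}. Its value for one scalar Gaussian observation is computed in \citet[Example~4]{pmlgen}. For jointly Gaussian vectors, \citet[Theorems~3.2 and~3.3]{prior} express PML through Schur complements and a singular value decomposition, and identify a $\chi^2$ law. Later work covers degenerate Gaussian releases \citep{estimators} and post-processing of the Gaussian mechanism \citep{envelope}.

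The only earlier proof of the scheduling theorem that we know is the original one \citep[Appendix~A]{lkc}, which has three stages. It transforms the outputs into innovations and shows by induction that the transformation can be inverted. It then stacks the innovations into a matrix model and invokes the general formula of \citet{prior}. Finally, it dominates the leakage by an infinite-horizon quantity and splits the probability according to the time of the first transmission.

\subsection{Contribution}
Our proof replaces the first two stages by one application of Bayes' rule and the third by linearity of expectation. It uses no matrix algebra and quotes no result about PML. The main observation is that the squared length of a centred isotropic Gaussian vector in the plane is exponentially distributed, and this exponential cancels the logarithm in the leakage. What remains is affine in the transmission indicators. The same computation turns the sufficient condition of \citet{lkc} into a necessary and sufficient one, within their range of parameters.

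Two ingredients are borrowed. The splitting of a robot's state into a multiple of its initial state and a public term is taken from \citet{lkc}. The maximization of a Gaussian likelihood ratio is the planar version of the example in \citet{pmlgen}, and we reach it by the usual completion of the square.

We also give a short proof of the second theorem of \citet{lkc}, that the robots meet almost surely. The two proofs are independent of each other.

\subsection{Organization}
Section~\ref{sec:pre} recalls the protocol and the privacy criterion. Section~\ref{sec:results} states the results, Section~\ref{sec:sim} evaluates them on an example, and Section~\ref{sec:con} concludes. The appendices contain the proofs; that of the main theorem is Appendix~\ref{app:1}.

\subsection{Notation}
We write $\bZ_+=\{0,1,\dots\}$ and $|\cdot|$ for the Euclidean norm. For $s>0$, the density of $\cN(0,sI_2)$ is $\varphi_s(y)=(2\pi s)^{-1}e^{-|y|^2/(2s)}$. If $Z$ has this density, integration in polar coordinates gives
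\begin{align}
\label{eq:tail}
\bP\big[\,|Z|^2/(2s)>a\,\big]=\min\{1,e^{-a}\},\qquad a\in\bR .
\end{align}
Equivalently, the $\chi^2_2$ distribution function is $\mathbf F_{\chi^2_2}(u)=1-e^{-u/2}$ for $u\ge0$.

The robots $\cV=\{1,\dots,N\}$ are joined by weights $a_{ij}=a_{ji}\ge0$ with $a_{ii}=0$. As in \citet{lkc}, the graph of positive weights is connected and $d_i:=\sum_j a_{ij}<1$. We set $\alpha_i:=1-d_i>0$.

\section{Problem Formulation}
\label{sec:pre}
The model and the definitions in this section are those of \citet{lkc}.

\subsection{Robot Rendezvous with Random Scheduling}
Robot $i$ starts at $x_i(0)\sim\cN(\mu_i,r_iI_2)$, where $r_i>0$. It has design parameters $p_i\in(0,1]$, $\sigma_i>0$ and $q_i\in(0,1)$. At time $k\in\bZ_+$ it draws
\begin{align*}
\gamma_i(k)\sim\mathrm{Bernoulli}(p_i),\qquad v_i(k)\sim\cN(0,\sigma_i^2(k)I_2),\qquad \sigma_i^2(k):=\sigma_i^2q_i^{2k}.
\end{align*}
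The initial states, indicators and noises are mutually independent, and all parameters are public. If $\gamma_i(k)=1$, the robot broadcasts the \emph{message} $x_i(k)+v_i(k)$. Otherwise its neighbours keep the value they already hold. Thus, with $\tilde x_i(-1)=\mu_i$,
\begin{align}
\tilde x_i(k)&=\gamma_i(k)\big(x_i(k)+v_i(k)\big)+\big(1-\gamma_i(k)\big)\tilde x_i(k-1),\label{eq:recent}\\
x_i(k+1)&=x_i(k)+\sum_{j}a_{ij}\big(\tilde x_j(k)-x_i(k)\big)=\alpha_ix_i(k)+\sum_ja_{ij}\tilde x_j(k).\label{eq:sys}
\end{align}

\subsection{Pointwise Maximal Leakage}
By time $t$ the adversary has seen $\cI(t):=\big(\gamma_j(k),\tilde x_j(k)\big)_{j\in\cV,\,0\le k\le t}$, that is, the whole schedule and every message.

\begin{secdefn}
\label{def:pml}
Let $f_i(\cdot)$ and $f_i(\cdot\mid\cI(t))$ be the prior and posterior densities of $x_i(0)$. The PML from $x_i(0)$ to $\cI(t)$ is
\begin{align*}
\ell_i(t):=\log\esssup_{\xi\in\bR^2}\frac{f_i(\xi\mid\cI(t))}{f_i(\xi)} .
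\end{align*}
For $\varepsilon_i\ge0$ and $\delta_i\in[0,1]$, the system \eqref{eq:sys} is \emph{$(\varepsilon_i,\delta_i)$-PML private} (for robot $i$) if $\bP[\ell_i(t)>\varepsilon_i]\le\delta_i$ for every $t\in\bZ_+$.
\end{secdefn}

\begin{secrem}
We have made explicit two conventions on which the original proof also relies. First, the initial states are independent. That proof uses this when it discards the other robots' innovations, and without it another robot could disclose $x_i(0)$. Second, $\bP$ averages over the prior as well as over the schedule and the noise. The wording of \citet[Definition~2.2]{lkc} names only the latter two, but the central $\chi^2$ law used there requires the average over the prior, as in \citet[Definition~2.4]{prior}. For a fixed $x_i(0)$ far from $\mu_i$ the theorem would fail, as \eqref{eq:leak} below shows.
\end{secrem}

\begin{secprob}
Determine when the system \eqref{eq:sys} is $(\varepsilon_i,\delta_i)$-PML private, and show that $x_i(k)-x_j(k)\to0$ for all $i,j\in\cV$.
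\end{secprob}

\section{Main Results}
\label{sec:results}
We treat privacy first and rendezvous second.

\subsection{Privacy Analysis}
When $\alpha_i<q_i$, put
\begin{align*}
\rho_i:=\frac{\alpha_i^2}{q_i^2}\in(0,1),\qquad c_i:=\frac{r_i}{\sigma_i^2(1-\rho_i)} .
\end{align*}
The second assertion of the next theorem is Theorem~3.1 of \citet{lkc}.

\begin{secthm}
\label{thm:main}
Suppose that $\alpha_i<q_i<1$. Then, for all $\varepsilon_i\ge0$ and $t\in\bZ_+$,
\begin{align}
\label{eq:bound}
\bP[\ell_i(t)>\varepsilon_i]\le e^{-\varepsilon_i}(1+p_ic_i).
\end{align}
In particular, the system \eqref{eq:sys} is $(\varepsilon_i,\delta_i)$-PML private whenever $\varepsilon_i\ge\log(1+c_i)$ and
\begin{align}
\label{eq:old}
\delta_i\ge1-\sum_{k=0}^\infty(1-p_i)^kp_i\,b_k,\qquad
b_k:=\mathbf F_{\chi^2_2}\big(2\varepsilon_i-2\log(1+c_i\rho_i^k)\big).
\end{align}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:1}.
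\end{proof}

Under the hypotheses of the original theorem, the bound \eqref{eq:bound} is attained in the limit $t\to\infty$. This gives an exact design rule.

\begin{seccor}
\label{cor:design}
Suppose that $\alpha_i<q_i<1$ and $\varepsilon_i\ge\log(1+c_i)$. The system \eqref{eq:sys} is $(\varepsilon_i,\delta_i)$-PML private if and only if
\begin{align}
\label{eq:design}
\delta_i\ge e^{-\varepsilon_i}(1+p_ic_i).
\end{align}
\end{seccor}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

\begin{secrem}
In this range, the least admissible $\delta_i$ is therefore an increasing affine function of the transmission rate. By \eqref{eq:closed} below, condition \eqref{eq:old} is \eqref{eq:design} with $p_ic_i$ divided by $1-(1-p_i)\rho_i$. The two agree when $p_i=1$, and \eqref{eq:old} is strictly more demanding when $p_i<1$.
\end{secrem}

\subsection{Rendezvous Analysis}
The last assertion of the next theorem is Theorem~3.5 of \citet{lkc}.

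\begin{secthm}
\label{thm:con}
In the setting of Section~\ref{sec:pre}, $\sum_{k=0}^\infty\bE|x_i(k)-x_j(k)|^2<\infty$ for all $i,j\in\cV$. Consequently $x_i(k)-x_j(k)\to0$ almost surely.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

The original proof uses an augmented stochastic matrix, coefficients of ergodicity, runs of steps in which every robot transmits, and a Gaussian maximal inequality. Ours follows a quadratic energy over one step. Such energies are standard in randomized averaging \citep{boyd}, and adding a term for stored values is the familiar Lyapunov--Krasovskii device from delay systems. Here that term is weighted so that the effect of stale messages cancels exactly.

\section{Numerical Example}
\label{sec:sim}
The five-robot example of \citet[Section~4]{lkc} has degrees $(0.6,0.5,0.8,0.8,0.5)$, and $r_i=3$, $\sigma_i=1$, $q_i=0.9$, $p_i=0.6$ and $\varepsilon_i=5$ for every $i$. Corollary~\ref{cor:design} applies, and evaluating the formulas gives the following values. The last column is rounded down.
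\begin{center}
\begin{tabular}{cccccc}
\hline
Robot & $\alpha_i$ & $c_i$ & $\delta_i$ from \eqref{eq:old} & least $\delta_i$, from \eqref{eq:design} & largest $p_i$ for $\delta_i=0.015$\\
\hline
1 & 0.4 & 3.738 & 0.0231 & 0.0219 & 0.327\\
2, 5 & 0.5 & 4.339 & 0.0268 & 0.0243 & 0.282\\
3, 4 & 0.2 & 3.156 & 0.0198 & 0.0195 & 0.388\\
\hline
\end{tabular}
\end{center}
The parameters as printed there thus miss the stated target $\delta_i=0.015$, although this does not affect the theorems of that paper. Taking $p_i=0.28$ for every robot meets the target, and Theorem~\ref{thm:con} still guarantees rendezvous.

\section{Conclusion}
\label{sec:con}
The privacy theorem of Liu, Kawano and Cao follows from Bayes' rule, the planar Gaussian tail and linearity of expectation. The same steps give the optimal $\delta_i$ under its hypotheses. The affine formula is particular to the plane, since it depends on \eqref{eq:tail}.

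\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:1}
Fix $i$ and $t$. We omit the subscript $i$ and write $X=x_i(0)$, $\ell=\ell_i(t)$ and
\begin{align*}
S:=\sum_{k=0}^t\gamma(k)\frac{\alpha^{2k}}{\sigma^2(k)}=\frac1{\sigma^2}\sum_{k=0}^t\gamma(k)\rho^k .
\end{align*}
In steps (i) and (ii) we condition on the schedule $\Gamma=(\gamma_j(k))_{j\in\cV,\,k\le t}$, which the adversary sees and which is independent of the initial states and the noise.

\medskip
(i) \emph{The posterior.} By \eqref{eq:sys}, $x_j(k)=\alpha_j^kx_j(0)+h_j(k)$, where $h_j(k)$ is a function of the messages sent before time $k$. Each message carries fresh noise. So, by the chain rule, the density of the messages given $x_j(0)=\xi_j$ for all $j$ is
\begin{align*}
\prod_{j\in\cV}L_j(\xi_j),\qquad
L_j(\xi):=\prod_{k\le t:\ \gamma_j(k)=1}\varphi_{\sigma_j^2(k)}\big(\tilde x_j(k)-h_j(k)-\alpha_j^k\xi\big).
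\end{align*}
The prior is also a product over the robots, so Bayes' rule gives $f(\xi\mid\cI(t))\propto f(\xi)L_i(\xi)$, where $\propto$ omits factors that do not depend on $\xi$.

If $S=0$, then $L_i$ is an empty product and $\ell=0$. Let $S>0$. The observed messages of robot $i$ satisfy $\tilde x_i(k)-h_i(k)=\alpha^kX+v(k)$, so completing the square yields
\begin{align*}
L_i(\xi)\propto\exp\Big(-\sum_{k=0}^t\gamma(k)\frac{|\alpha^k(X-\xi)+v(k)|^2}{2\sigma^2(k)}\Big)\propto\varphi_{1/S}(Y-\xi),
\qquad
Y:=X+\frac1S\sum_{k=0}^t\frac{\gamma(k)\alpha^k}{\sigma^2(k)}v(k).
\end{align*}

(ii) \emph{The leakage.} The noise $Y-X$ is $\cN(0,S^{-1}I_2)$ and independent of $X$, so $Y-\mu$ has density $\varphi_s$ with $s:=r+1/S$. The same convolution gives the normalizing constant $\int f(\xi)\varphi_{1/S}(Y-\xi)\,d\xi=\varphi_s(Y-\mu)$. Hence the posterior-to-prior ratio is $\varphi_{1/S}(Y-\xi)/\varphi_s(Y-\mu)$. It is continuous in $\xi$ and largest at $\xi=Y$, so
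\begin{align}
\label{eq:leak}
\ell=\log\frac{\varphi_{1/S}(0)}{\varphi_s(Y-\mu)}=\log(1+rS)+\frac{|Y-\mu|^2}{2s}.
\end{align}
By \eqref{eq:tail}, and including the case $S=0$, we obtain for every $\varepsilon\ge0$
\begin{align}
\label{eq:cond}
\bP[\ell>\varepsilon\mid\Gamma]=\mathbf 1_{\{S>0\}}\min\{1,\,e^{-\varepsilon}(1+rS)\}\le e^{-\varepsilon}(1+rS).
\end{align}

(iii) \emph{Averaging.} Since $\bE[rS]=pc(1-\rho^{t+1})\le pc$, taking expectations in \eqref{eq:cond} proves \eqref{eq:bound}. Finally, if $\varepsilon\ge\log(1+c)$, then $b_k=1-e^{-\varepsilon}(1+c\rho^k)$ for all $k$, and therefore
\begin{align}
\label{eq:closed}
1-\sum_{k=0}^\infty(1-p)^kp\,b_k=e^{-\varepsilon}\Big(1+\frac{pc}{1-(1-p)\rho}\Big)\ge e^{-\varepsilon}(1+pc).
\end{align}
Thus \eqref{eq:old} and \eqref{eq:bound} give $\bP[\ell>\varepsilon]\le\delta$ for every $t$. \qed

\section{Proof of Corollary~\ref{cor:design}}
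\label{app:2}
Sufficiency is \eqref{eq:bound}. For necessity, keep the notation of Appendix~\ref{app:1}. We always have $1+rS\le1+c\le e^{\varepsilon}$, so the minimum in \eqref{eq:cond} equals its second argument. As $\bP[S=0]=(1-p)^{t+1}$, it follows that
\begin{align*}
\bP[\ell>\varepsilon]=e^{-\varepsilon}\big(1-(1-p)^{t+1}+pc(1-\rho^{t+1})\big).
\end{align*}
Privacy requires this to be at most $\delta$ for every $t$, and letting $t\to\infty$ gives \eqref{eq:design}. \qed

\section{Proof of Theorem~\ref{thm:con}}
\label{app:3}
All second moments below are finite, by induction on $k$. Write $x_i(k+1)=x_i+u_i$ with $u_i=\sum_ja_{ij}(\tilde x_j-x_i)$, where an omitted time argument is $k$. The Cauchy--Schwarz inequality gives $|u_i|^2\le d_i\sum_ja_{ij}|\tilde x_j-x_i|^2$. Also, $2x_i^\top(\tilde x_j-x_i)=|\tilde x_j|^2-|x_i|^2-|\tilde x_j-x_i|^2$. Expanding $|x_i+u_i|^2$, summing over $i$ and using $a_{ij}=a_{ji}$, we get
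\begin{align}
\label{eq:energy}
\sum_i\big(|x_i(k+1)|^2-|x_i|^2\big)\le\sum_jd_j\big(|\tilde x_j|^2-|x_j|^2\big)-\sum_{i,j}\alpha_ia_{ij}|\tilde x_j-x_i|^2 .
\end{align}
Let $m_j(k):=\bE|\tilde x_j(k)|^2$. The variables $\gamma_j(k)$ and $v_j(k)$ are independent of each other, and jointly independent of the positions at time $k$ and the values held at time $k-1$. Hence \eqref{eq:recent} gives
\begin{align*}
\bE|\tilde x_j-x_i|^2\ge p_j\,\bE|x_j-x_i|^2,\qquad
m_j(k)=p_j\big(\bE|x_j|^2+2\sigma_j^2(k)\big)+(1-p_j)m_j(k-1).
\end{align*}
The second relation can be rewritten as
\begin{align*}
m_j(k)-\bE|x_j|^2=2\sigma_j^2(k)-\frac{1-p_j}{p_j}\big(m_j(k)-m_j(k-1)\big).
\end{align*}
Taking expectations in \eqref{eq:energy}, we see that $V(k):=\sum_j\big(\bE|x_j(k)|^2+d_j\frac{1-p_j}{p_j}m_j(k-1)\big)\ge0$ satisfies
\begin{align*}
\sum_{i,j}\alpha_ia_{ij}p_j\,\bE|x_i(k)-x_j(k)|^2\le V(k)-V(k+1)+2\sum_jd_j\sigma_j^2q_j^{2k}.
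\end{align*}
The partial sums over $k$ of the right-hand side are at most $V(0)+2\sum_jd_j\sigma_j^2/(1-q_j^2)$. So $\sum_k\bE|x_i(k)-x_j(k)|^2<\infty$ whenever $a_{ij}>0$. The triangle inequality along a path extends this to all pairs. The series $\sum_k|x_i(k)-x_j(k)|^2$ then has finite expectation, so almost surely it converges and its terms tend to zero. \qed

\end{document}
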